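# Shuffle Private Episodic Reinforcement Learning with Heavy-tailed Rewards: The Exact Regret Exponents between Local and Joint Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider private tabular Markov decision processes (MDPs) in which rewards have a bounded $(1+v)$-th moment, $v\in(0,1]$, and initial states are arbitrary. Over $K$ episodes, the bounds of Wu, Zhou, Chowdhury and Wang (2023) have exponent $\frac1{1+v}$ with a trusted agent and $\frac{2+v}{2+2v}$ under local privacy. We determine how much of this gap can be removed by shuffling. With one shuffler, the minimax exponent is $\frac{2+v}{2+3v}$. With $M$ concurrent shufflers, we find the minimax regret for every $M$, up to logarithms and polynomial factors in the size of the MDP. Each additional shuffler strictly lowers the exponent, and the trusted rate requires $\Theta(\log\log K)$ of them. For $M\ge2$, oblivious and adaptive initial states give different exponents. None of these separations occurs for bounded rewards.

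## 1 Introduction

In recommendation and healthcare, each episode of reinforcement learning (RL) belongs to one person, whose states and rewards need protection. Under *joint differential privacy* (JDP), the agent sees raw trajectories but must not leak them to other users. Under *local differential privacy* (LDP), users randomize their trajectories before sending them. The *shuffle model* lies in between: the agent is untrusted, and it receives the messages of a batch of users in random order.

For bounded rewards, the choice among these models does not affect the regret exponent, since LDP already allows $\tilde O(\sqrt K)$ regret (Garcelon et al., 2021). Heavy tails change this. The upper bounds of Wu et al. (2023) are of order $K^{1/(1+v)}$ under JDP and $K^{(2+v)/(2+2v)}$ under LDP, and the authors asked whether the second can be improved. It cannot, even for bandits (Zhou & Zhang, 2024).

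Shuffling is the usual way to recover central accuracy without trusting the agent. It succeeds for bounded rewards and i.i.d. initial states (Tenenbaum et al., 2021; Bai et al., 2024). We ask how far it improves the heavy-tailed bounds when, as in Wu et al., the initial states are unrestricted. We use the concurrent shuffle model of Tenenbaum et al. (2023), with or without an additional LDP channel. Our contributions are the following.

1. We prove a regret lower bound for every number $M$ of shufflers, using $M+2$ states, two actions and one step. For fixed $M$, it exceeds the JDP rate by a power of $K$. We know of no earlier separation of this kind for a tabular problem.

2. We give a polynomial-time value-iteration algorithm for general MDPs that matches these bounds in $K$ and $\epsilon$, up to logarithms. The excess over the JDP exponent decays geometrically in $M$, so $\Theta(\log\log K)$ shufflers are necessary and sufficient.

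3. We show that the arrival model determines the exponent. One shuffler attains the JDP rate for i.i.d. initial states. Oblivious and adaptive initial states give two different infinite hierarchies.

Table 1 shows the finite-variance case. All proofs are in the Appendix.

| Initial states | LDP channel | $M=0$ | $M=1$ | $M=2$ | $M=3$ | $M\to\infty$ |
|---|---|---|---|---|---|---|
| adaptive | no | 1 | **3/5** | **9/17** | **27/53** | 1/2 |
| oblivious | no | 1 | **3/5** | **11/21** | **43/85** | 1/2 |
| adaptive | yes | 3/4 | **9/16** | **27/52** | **81/160** | 1/2 |
| oblivious | yes | 3/4 | **5/9** | **19/37** | **75/149** | 1/2 |

*Table 1: Exponent of $K$ in the minimax expected regret for $v=1$. Bold entries are new. The values $3/4$ and $1/2$ are the LDP and JDP exponents of Wu et al.*

## 2 Preliminaries

### 2.1 Heavy-tailed MDPs

The MDP has $S$ states, $A$ actions and horizon $H$. Each *cell* $c=(h,s,a)$ has an unknown transition law $P_c$ and an unknown reward law with mean $r_c$ and $\mathbb E|r|^{1+v}\le1$. The parameter $v$ is known. A policy assigns to each initial state a mixture of deterministic Markov policies, from which the user samples with her own *policy coin*. The regret is

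$$Reg(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

Arrivals are *oblivious* if $s_1^1,\dots,s_1^K$ are fixed in advance. They are *adaptive* if $s_1^k$ may depend on earlier episodes. Throughout, $\epsilon\in(0,1]$ and

$$\alpha=\frac v{1+v}\le\frac12,\qquad L=\lceil\log_2(4K)\rceil.$$

### 2.2 Shuffle Privacy in Episodic RL

There are $M\ge0$ shufflers. Episode $k$ proceeds as follows.

1. On each idle shuffler, the agent may open a *batch* by announcing a randomizer and an interval of episodes starting at $k$. It also announces $\pi^k$.
2. User $k$ runs $\pi^k$ from $s_1^k$.
3. For each open batch, she applies its randomizer to her trajectory and the outcome of her policy coin. She uses fresh randomness for each batch, and sends the resulting messages to that shuffler.
4. Each batch ending at $k$ releases its *report*, which consists of its messages in random order. Its shuffler becomes idle.

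If the *LDP channel* is present, every episode also forms a batch of length one that uses no shuffler.

A user's data consist of her initial state, her table of responses and her policy coin. The *transcript* $Z_k$ consists of the agent's coins and the reports released by the end of episode $k$.

**Definition 1** (Concurrent shuffle privacy; Tenenbaum et al., 2023). Two laws $P,P'$ are $(\epsilon,\delta)$-*close* if $P(F)\le e^\epsilon P'(F)+\delta$ and $P'(F)\le e^\epsilon P(F)+\delta$ for all events $F$. An agent is $(\epsilon,\delta)$-*private* if any two data sequences that differ in one user induce $(\epsilon,\delta)$-close laws of $Z_K$.

The case $M=1$ without the channel is the usual sequential shuffle model. The case $M=0$ with the channel is the local model.

### 2.3 The Rates

Let $z_0=1$ and $z_0'=2$. Extend both sequences by

$$\text{adaptive: } z_j=\Big(1+\frac2v\Big)z_{j-1}+2,\qquad\qquad \text{oblivious: } z_j=\Big(2+\frac2v\Big)z_{j-1}+1. \tag{1}$$

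For real $n\ge1$, define

$$E_j(n)=\begin{cases}(1\vee\epsilon n)^{1/z_j}&\text{without the channel,}\\ \min\{(1\vee\epsilon n)^{1/z_j},\,n^{1/z_j'}\}&\text{with the channel,}\end{cases}$$

$$\psi_j(n)=\min\Big\{1,\frac{E_j(n)}{\epsilon n}\Big\},\qquad R_j(n)=n\,\psi_j(n)^\alpha.$$

We write $R^{\rm ad}$ or $R^{\rm ob}$ to indicate the recursion. For $\epsilon K\ge1$,

$$R_M(K)=\epsilon^{-\frac v{1+v}}K^{\frac1{1+v}}\cdot E_M(K)^{\frac v{1+v}}.$$

The first two factors form the JDP rate. The last is the price of having only $M$ shufflers. For one shuffler without the channel, both recursions give

$$R_1(K)=\epsilon^{-\frac{2v}{2+3v}}K^{\frac{2+v}{2+3v}}.$$

The notation $\tilde O$ hides fixed powers of logarithms of $S,A,H,K,M+1,1/\delta$ and $1/\beta$, where $\beta$ is the failure probability.

## 3 Shuffle Private Value-iteration for Heavy-tailed Rewards

Our framework has three parts. A learner issues queries, a privatizer answers them, and a *schedule* drawn in advance specifies the batches. Only the schedule depends on the arrival model.

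A trajectory is encoded by *labels*. For each visited cell $c$, it produces:

- the label $c$;
- the label $(c,s')$, where $s'$ is the next state;
- the label $(c,\operatorname{sign}r,i)$ for each $|i|\le L$ such that the binary digit of $|r|$ with weight $2^i$ is one.

A *query* $(\pi,n)$ at initial state $x$ asks for the probability $\mu$ of each label under $\pi$ started at $x$. An answer is *accurate* if every label satisfies

$$|\hat\mu-\mu|\le\sqrt{\mu/n}+1/n. \tag{2}$$

**Algorithm 1: Shuffle-Heavy-UCBVI** (one copy for each initial state)

1. Set $N_c=1$, $\hat r_c=0$ and $\hat P_c=0$ for all cells. Let $\Lambda=6SH+31L$.
2. Starting from $\tilde V_{H+1}=0$, and writing $c=(h,s,a)$, compute
$$\tilde V_h(s)=\max_a\min\{H,\ \hat r_c+\hat P_c\tilde V_{h+1}+\Lambda N_c^{-\alpha}\}.$$
Let $\pi$ be the greedy policy and set $n=1$.
3. Issue the query $(\pi,n)$ and wait for its answer.
4. If $n\hat\mu_c<16N_c$ for all $c$, double $n$ and go to step 3.
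5. Otherwise, for each $c$ with $n\hat\mu_c\ge16N_c$, set
$$N_c=n\hat\mu_c,\qquad \hat P_c(s')=\frac{\hat\mu_{c,s'}}{\hat\mu_c},\qquad \hat r_c=\sum_{i:\ 2^{-L}\le2^i\le N_c^{1/(1+v)}}2^i\,\frac{\hat\mu_{c,+,i}-\hat\mu_{c,-,i}}{\hat\mu_c}.$$
Go to step 2.

Rewards are truncated after privatization, so no randomizer depends on a visit count.

**The SHUFFLE-PRIVATIZER.** Suppose $(\pi,n)$ is the open query at $x$. Its *level* $\bar n$ is the largest size requested so far at $x$, including $n$. Let $\bar\pi$ be the policy of a query of that size.

A user arriving at $x$ always sends a presence label. With probability $n/\bar n$, she follows $\pi$ and also sends her trajectory labels. Otherwise she follows $\bar\pi$. All her labels carry the tag $x$. In a batch of length $\ell$, she adds $\mathrm{Poisson}(\lambda/\ell)$ copies of every possible tagged label. This is the Poisson mechanism of Ghazi et al. (2020).

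For an interval $I$, let $\nu(I)$ be the least number of batches that partition it, with $\nu(I)=\infty$ if there is no such partition. Summing over a fixed shortest partition and subtracting $\lambda\nu(I)$ gives noisy counts on $I$. Write $\hat U$ for the presence count and $\hat C$ for the count of a trajectory label.

The query is answered as soon as an interval $I$ within its lifetime has ended and satisfies $\hat U\ge\Gamma\bar n\sqrt{\nu(I)}$. The answer is $\hat\mu=(\bar n/n)\hat C/\hat U$.

**Lemma 1** (Privacy and utility of the privatizer). *For $\delta,\beta\in(0,1)$, there are $\lambda$ and $\Gamma$, with $2/\epsilon\le\Gamma=\tilde O(H(M+1)/\epsilon)$, for which the agent is $(\epsilon,\delta)$-private. Moreover, with probability $1-\beta$:*

1. *Every answer is accurate, and every answered query has $\bar n\le K$.*
2. *A query that is open throughout an interval $I$, and serves at least $2\Gamma\bar n\sqrt{\nu(I)}$ users in $I$, is answered at the end of $I$.*

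Let $Q_0=SAHL^2$. For $T\subseteq[K]$ and $N>0$, call an interval *sufficient* if $|T\cap I|\ge N\sqrt{\nu(I)}$. Let $\mathrm{Wait}(T,N)$ be the number of points of $T$ up to the first time at which $Q_0$ disjoint sufficient intervals have ended. If this never happens, set $\mathrm{Wait}(T,N)=|T|$.

**Lemma 2** (Regret in terms of waiting). *Let $T_x=\{k:s_1^k=x\}$ and $\mathcal N=\{2^{i+1}\Gamma:0\le i<L\}$. On the event of Lemma 1,*

$$Reg(K)\le\tilde O\big(\sqrt{M+1}\,S^{3/2}H^{5/2}\big)\sum_x\sum_{N\in\mathcal N}\frac{\mathrm{Wait}(T_x,N)}{(\epsilon N)^\alpha}.$$

### 3.1 Value-iteration under Adaptive Arrivals

Set $n_M=K$ and $n_{j-1}=n_j/E_j(n_j)^2$. Let $m_j$ be the least power of two that is at least $n_j$. Shuffler $j\in[M]$ processes all dyadic intervals of length $m_{j-1}$.

**Theorem 1** (Regret bound, adaptive arrivals). *With this schedule, with probability $1-\beta$,*

$$Reg(K)\le\tilde O\big((M+1)A(SH)^{7/2}\,R^{\rm ad}_M(K)\big).$$

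**Remark 1.** The optimal counter with $M$ shufflers has error $\tilde\Theta(K^{1/(2M+1)})$ (Tenenbaum et al., 2023). Inserting it into the truncation analysis of Wu et al. would suggest $z_M=2M+1$, whereas (1) grows exponentially. A counter pays equally for noise and delay. Here noise is multiplied by the truncation threshold, while delay is multiplied only by the current suboptimality.

### 3.2 Value-iteration under Oblivious and I.I.D. Arrivals

Against oblivious arrivals, the agent can place rare long batches at random times. Now set $n_M=K$ and $n_{j-1}=n_j/E_j(n_j)$, and define $m_j$ as before.

For a dyadic interval $D$ with $|D|\le m_j$, the procedure $\mathrm{Schedule}_j(D)$ does nothing if $j=0$. Otherwise it performs three steps.

1. Mark each dyadic subinterval of $D$ of length at most $m_{j-1}$ independently with probability $1/E_j(n_j)$.
2. Assign the maximal marked intervals to shuffler $j$.
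3. Run $\mathrm{Schedule}_{j-1}$ independently on each of them.

**Theorem 2** (Regret bound, oblivious arrivals). *With $\mathrm{Schedule}_M([m_M])$ and $\beta=1/(2K)$,*

$$\mathbb E\,Reg(K)\le\tilde O\big((M+1)^{3/2}(SH)^{5/2}(SAHL^3)^{M+1}\,R^{\rm ob}_M(K)\big).$$

**Theorem 3** (Regret bound, i.i.d. arrivals). *Suppose the initial states are i.i.d. Let one shuffler process $Q_0$ batches of each length $1,2,4,\dots$ in turn. Then, with probability $1-2\beta$,*

$$Reg(K)\le\tilde O\big(A(SH)^{7/2}\,\epsilon^{-\frac v{1+v}}K^{\frac1{1+v}}\big).$$

## 4 Lower Bounds

Our instances have $H=1$, actions $\{1,2\}$ and states $\{\bot,0,1,\dots,M\}$. Padding with zero rewards extends them to larger $S$, $A$ and $H$.

In the *null instance*, all rewards are zero. Instance $(j,a,p)$ differs in one place: action $a$ at state $j$ pays $p^{-1/(1+v)}$ with probability $p$. This reward has $(1+v)$-th moment one and mean $p^\alpha$.

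Detecting such rare rewards requires long batches. While a long batch is open, its shuffler is unavailable. If a new state appears at that time, the agent must learn it with one shuffler fewer. Repeating this argument produces (1).

In this section, $c_0=10^{-5}$ and

$$0\le\delta\le \frac{c_0^{M+1}\epsilon}{LK^2}. \tag{3}$$

### 4.1 Regret Lower Bound under Adaptive Arrivals

**Theorem 4** (Adaptive lower bound). *For every $(\epsilon,\delta)$-private agent with $M$ shufflers, there are an instance and adaptive arrivals such that*

$$\mathbb E\,Reg(K)\ge c_0^{M+1}R^{\rm ad}_M(K)/\sqrt L.$$

*There are also an instance and oblivious arrivals for which $Reg(K)\ge R_M^{\rm ad}(K)/(80\sqrt L)$ with probability at least $c_0^{M+1}/K$.*

**Remark 2.** The adaptive arrivals depend only on previously announced batch intervals. The second statement concerns guarantees that are polylogarithmic in $1/\beta$, which is the form used by Wu et al. For such guarantees, $R^{\rm ad}$ is the optimal rate even under oblivious arrivals.

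### 4.2 Regret Lower Bound under Oblivious Arrivals

**Theorem 5** (Oblivious lower bound). *For every $(\epsilon,\delta)$-private agent with $M$ shufflers, there are an instance and oblivious arrivals such that*

$$\mathbb E\,Reg(K)\ge c_0^{M+1}R^{\rm ob}_M(K)/\sqrt L.$$

**Corollary 1** (Number of shufflers). *Fix $v$ and $\epsilon$, and let $\delta=K^{-3}$. Consider the least $M$ that allows expected regret $\mathrm{poly}(S,A,H,\log K)\,K^{1/(1+v)}$. For adaptive arrivals, it is*

$$(1+o(1))\frac{\log\log K}{\log(1+2/v)}.$$

*For oblivious arrivals, it is $\Theta(\log\log K)$.*

**Remark 3.** The lower bounds allow randomized agents and adaptively chosen batches. The proofs remain valid if a report is any randomized function of its batch's trajectories, so they also cover secure aggregation. They do use two features of the model: batch lengths are fixed at opening, and different batches use independent randomness.

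## 5 Conclusion and Future Work

We determined the regret exponents of heavy-tailed RL for every number of concurrent shufflers. With the LDP channel, they start at the local exponent of Wu et al. and decrease strictly to the joint exponent.

Several questions remain. Our bounds are not tight in $S$, $A$ and $H$, and the polynomial in Theorem 2 has degree growing with $M$. The lower bounds need $S\ge M+2$, so they leave open the case of fewer states. Finally, the lower bounds include pure privacy, but our privatizer needs $\delta>0$.

# Appendix

## A Related Work and Challenges

For bounded tabular RL, later work improves the dependence on $S$, $A$ and $H$ at exponent $1/2$ (Qiao & Wang, 2023; Richard, 2026). For linear contextual bandits, Chowdhury and Zhou (2022) obtain $\tilde O(K^{3/5})$ with one shuffler by balancing delay against noise. The same balance appears in our case $M=v=1$, although our lower bound does not apply to their bounded-reward problem.

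The closest work is Tenenbaum et al. (2023). They give matching bounds for counting and a linear-bandit upper bound with exponent $\frac{M+1}{2M+1}$. Nested batches, and the idea of recursing inside a long batch, go back to their treatment of counters.

We also use rare-reward instances (Bubeck et al., 2013; Barber & Duchi, 2014) and optimistic value iteration (Azar et al., 2017). Growing batches for stochastic arrivals appear in Tenenbaum et al. (2021) and Bai et al. (2024). Randomly selected dyadic intervals appear in non-stationary learning (Wei & Luo, 2021).

**Challenges.** **First**, overlapping batches give dependent reports, so their information cannot simply be added. We insert uninformative users at every scale to split the transcript into segments whose information does add. **Second**, oblivious arrivals cannot locate a rare long batch. The lower bound must therefore track events of polynomially small probability. **Third**, the start of a query is correlated with the random schedule. Mixing $\pi$ with $\bar\pi$ makes levels nondecreasing, which reduces the analysis to $\mathrm{Wait}$. This quantity depends only on the schedule and the arrivals.

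## B Notation and Technical Lemmas

A dyadic interval has the form $((i-1)\ell,i\ell]$, where $\ell$ is a power of two. We use two standard facts.

- **Composition** (Dwork & Roth, 2014). The adaptive composition of $(\epsilon_i,\delta_i)$-private mechanisms is $(\sum\epsilon_i,\sum\delta_i)$-private.
- **Bernstein's inequality.** A binomial or Poisson variable of mean $m$ deviates from $m$ by more than $\sqrt{2m\iota}+\iota$ with probability at most $2e^{-\iota}$.

**Lemma 3** (Rate identities). *$R_j(n)$ is nondecreasing and $R_j(n)/n$ is nonincreasing. For $j\ge1$ and $E=E_j(n)$, we have $1\le E^2\le1\vee\epsilon n$. Furthermore:*

- *in the adaptive case, $E_{j-1}(n/E^2)=E^{1+2/v}$ and $R_{j-1}(n/E^2)=R_j(n)$;*
- *in the oblivious case, $E_{j-1}(n/E)=E^{2+2/v}$ and $R_{j-1}(n/E)=E\,R_j(n)$.*

*Proof.* If $\epsilon n\le1$, then $E_j(n)=1$ and $R_j(n)=n$ for all $j$. Otherwise $R_j(n)=\epsilon^{-\alpha}n^{1-\alpha}E_j(n)^\alpha$. Monotonicity follows because $E_j(n)$ is nondecreasing and $E_j(n)/n$ is nonincreasing. The bound on $E^2$ follows from $z_j\ge5$.

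Let $\epsilon n>1$. The adaptive recursion says that

$$(\kappa n/E^2)^{1/z_{j-1}}\ge E^{1+2/v}\iff E\le(\kappa n)^{1/z_j},$$

and equality holds on both sides simultaneously. Apply this with $\kappa=\epsilon$. If the channel is present, apply it also with $\kappa=1$ and the sequence $z'$. All these inequalities hold and one is tight, so $E_{j-1}(n/E^2)=E^{1+2/v}$.

The oblivious case is the same with $n/E$ and $2+2/v$. The identities for $R$ follow from $\alpha/v=1-\alpha$. ∎

**Lemma 4** (Localized Hellinger bound). *If $P$ and $P'$ are $(\eta,\delta')$-close, then every event $F$ satisfies*

$$\int_F\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le(e^{\eta/2}-1)^2P(F)+2\delta'.$$

*Proof.* For $y\ge x$, the map $y\mapsto(\sqrt y-\sqrt x)^2$ has slope in $[0,1]$. By symmetry, all $x,y\ge0$ satisfy

$$(\sqrt x-\sqrt y)^2\le(e^{\eta/2}-1)^2\min\{x,y\}+(y-e^\eta x)_++(x-e^\eta y)_+.$$

Substitute the two densities. Each positive part integrates to at most $\delta'$. ∎

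## C Proofs of Section 3

If $\epsilon K<1$, the regret bounds follow from $Reg(K)\le2HK$. In Sections C.3–C.5 we therefore assume $\epsilon K\ge1$.

### C.1 Proof of Lemma 1

A user sends at most $4HL$ genuine labels, each once. For a large absolute constant $C$, set

$$k_0=8HL(M+1),\qquad \iota=C\log(2SAHK/\beta),\qquad \lambda=C(k_0/\epsilon)^2\log(2k_0/\delta)+\iota,$$

$$\sigma=3\sqrt{\lambda\iota},\qquad \Gamma=2\sigma+4\iota.$$

**Privacy.** A report is equivalent to the true histogram plus independent $\mathrm{Poisson}(\lambda)$ noise. For such a variable $Y$, we have $\mathbb P(Y=y)/\mathbb P(Y+1=y)=\lambda/y$. By Bernstein's inequality, under either law this ratio lies in $[e^{-\epsilon/k_0},e^{\epsilon/k_0}]$ except with probability $\delta/k_0$. Hence $Y$ and $Y+1$ are $(\epsilon/k_0,\delta/k_0)$-close.

Fix the schedule and change one user. Given the earlier reports, all policies used so far, and hence all other users' labels, are fixed. Only the at most $M+1$ reports containing this user have different conditional laws. In each of them, at most $8HL$ counts change by one. Composition gives $(\epsilon,\delta)$-privacy.

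**Utility.** Give each pair of initial state and query index its own i.i.d. stream of user data. The query's policy is independent of this stream. Arrivals only determine when its next element is used.

By Bernstein's inequality and a union bound, the following hold with probability $1-\beta$:

- on every interval $I$, each centered noise count is at most $\sigma\sqrt{\nu(I)}$ in absolute value;
- for every run of $U$ consecutive users of one query, a label sent with probability $\mu'$ has true count within $\sqrt{2\mu'U\iota}+\iota$ of $\mu'U$.

Suppose a query is answered on $I$, and let $U$ be the true presence count. Then $|\hat U-U|\le\hat U/2$, so $U\le2\hat U$ and $K\ge U\ge\bar n$. With $\mu'=\mu n/\bar n$,

$$\Big|\frac{\hat C}{\hat U}-\mu'\Big|\le\frac{2\sigma\sqrt{\nu(I)}+\iota+\sqrt{4\mu'\hat U\iota}}{\hat U}\le\frac1{\bar n}+\sqrt{\frac{\mu'}{\bar n}}.$$

Multiplying by $\bar n/n$ gives (2). Finally, $U\ge2\Gamma\bar n\sqrt{\nu(I)}$ implies $\hat U\ge\Gamma\bar n\sqrt{\nu(I)}$, which proves item 2. ∎

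### C.2 Proof of Lemma 2

Fix $x$. For an answered query and a cell $c$, write $d=n\mu_c$ and $\hat d=n\hat\mu_c$. By (2), $|\hat d-d|\le\sqrt d+1\le d/4+2$. Therefore:

- if $c$ is not updated, then $d\le24N_c$;
- if $c$ is updated, its new weight satisfies $d\le\frac32N_c$ and $N_c\le3K$.

**Estimation.** Suppose $c$ is updated, and a label has conditional probability $\rho$ given a visit to $c$. Then

$$\Big|\frac{\hat\mu}{\hat\mu_c}-\rho\Big|\le\frac{|n\hat\mu-\rho d|+\rho|d-\hat d|}{\hat d}\le3\sqrt{\frac\rho{N_c}}+\frac3{N_c}. \tag{4}$$

Thus $\|\hat P_c-P_c\|_1\le6SN_c^{-\alpha}$.

Let $B=N_c^{1/(1+v)}\le2^L$. The digit of weight $2^i$ has $\rho\le2^{-i(1+v)}$ by Markov's inequality. By (4), each of the at most $4L+2$ retained reward labels contributes error at most

$$3\sqrt{B^{1-v}/N_c}+3B/N_c=6N_c^{-\alpha}.$$

The discarded high digits contribute at most $\mathbb E[|r|\mathbf 1\{|r|>B\}]\le B^{-v}=N_c^{-\alpha}$. The discarded low digits contribute at most $2^{-L}\le N_c^{-\alpha}$. Hence

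$$|\hat r_c-r_c|+H\|\hat P_c-P_c\|_1\le\Lambda N_c^{-\alpha}. \tag{5}$$

This inequality also holds at initialization.

**Optimism.** Backward induction using (5) gives $V_h^*\le\tilde V_h\le H$, and so $|\tilde V_h|\le H$. At the greedy cell, (5) also gives $\tilde V_h(s)\le r_c+P_c\tilde V_{h+1}+2\Lambda N_c^{-\alpha}$. Summing along $\pi$,

$$V_1^*(x)-V_1^\pi(x)\le2\Lambda\sum_c\mu_cN_c^{-\alpha}.$$

A query $(\pi,n)$ with $n\ge2$ follows a query $(\pi,n/2)$ that caused no update. Thus $N_c\ge n\mu_c/48$ for all $c$. Since $\pi$ is deterministic, $\sum_c\mu_c^{1-\alpha}\le HS^\alpha$. Its suboptimality is therefore at most $gn^{-\alpha}$, where $g=14\Lambda HS^\alpha$. For $n=1$, this holds because $g\ge2H$.

A user served at level $\bar n$ consequently incurs regret at most

$$(n/\bar n)gn^{-\alpha}+g\bar n^{-\alpha}\le2g\bar n^{-\alpha}.$$

**Counting users.** Each update multiplies some $N_c$ by at least $16$, so there are at most $SAHL$ policies. Each is queried at most $L$ times. There are thus at most $Q_0$ queries, and their levels are nondecreasing.

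Put $N=2\Gamma\bar n$, and let $I_1<\dots<I_{Q_0}$ be disjoint sufficient intervals for $(T_x,N)$. By Lemma 1 and induction, the $i$-th query is answered by the end of $I_i$ if its level is at most $\bar n$. Hence at most $\mathrm{Wait}(T_x,N)$ users are served at level $\bar n$. Sum over levels and initial states, using $\bar n^{-\alpha}=(2\Gamma\epsilon)^\alpha(\epsilon N)^{-\alpha}$. ∎

### C.3 Proof of Theorem 1

We begin with an observation that applies to both schedules. Fix $N\ge2/\epsilon$ and write $E_j=E_j(n_j)$. Lemma 3 gives $\epsilon n_j\ge1$, so

$$y_j:=R_j(n_j)(\epsilon N)^\alpha=n_j^{1-\alpha}(NE_j)^\alpha\ge1.$$

This is a weighted geometric mean of $n_j$ and $NE_j$. Hence

$$n_j>y_j\implies NE_j\le y_j<n_j. \tag{6}$$

If $n_0>y_0$, then (6) gives $E_0<\epsilon n_0$. In that case the channel is present and $E_0=\sqrt{n_0}$.

For the adaptive schedule, Lemma 3 shows that all $y_j$ equal $y=R_M(K)(\epsilon N)^\alpha$, and that $E_0\ge\dots\ge E_M$. If $K\le y$, then $\mathrm{Wait}\le y$. Otherwise, let $j$ be the least index with $n_j>y$. Take any interval $I\subseteq[K]$.

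If $j\ge1$, trim $I$ to a union of dyadic intervals of length $m_{j-1}$. This removes at most $2m_{j-1}\le4y$ episodes. The remainder can be partitioned using at most $2m_i/m_{i-1}\le4E_j^2$ batches from each shuffler $i\ge j$.

If $j=0$, no trimming is needed, because at most $2m_0\le4E_0^2$ local reports cover the ends.

In both cases the resulting interval has $N\sqrt\nu\le2\sqrt{M+1}\,y$, by (6). Thus every interval with at least $(4+2\sqrt{M+1})y$ points of $T$ contains a sufficient interval. For every $T$,

$$\mathrm{Wait}(T,N)\le7\sqrt{M+1}\,Q_0R_M(K)(\epsilon N)^\alpha.$$

Lemma 2 completes the proof. ∎

### C.4 Proof of Theorem 2

We show by induction that, under $\mathrm{Schedule}_j(D)$, every fixed $T\subseteq D\cap[K]$ satisfies

$$\mathbb E\,\mathrm{Wait}(T,N)\le\kappa_jy_j,\qquad \kappa_j=10(j+1)(Q_0L)^{j+1}. \tag{7}$$

If $n_j\le y_j$, this follows from $|T|\le2n_j$. Assume otherwise, so that (6) applies.

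For $j=0$, the channel gives $\nu(I)\le2E_0^2$ for all $I\subseteq D$. Any interval with $\lceil\sqrt2y_0\rceil$ points is then sufficient, so $\mathrm{Wait}\le3Q_0y_0$.

Now let $j\ge1$ and $X=\lceil8LNE_j\rceil\le9Ly_j$. Call a dyadic interval *heavy* if it has length at most $m_{j-1}$ and contains at least $N$ points of $T$.

**Many intervals are heavy.** Let $I$ be the smallest interval containing a given run of $X$ consecutive points of $T$. Split $I$ into at most $2E_j+2L\le4LE_j$ dyadic pieces of length at most $m_{j-1}$.

Singletons are not heavy. Every point therefore lies in a non-heavy interval that is either a piece or a child of a heavy interval. If $I$ contains $b$ heavy intervals, then $X\le N(4LE_j+2b)$, so $b\ge2LE_j$.

The probability that none of them is marked is at most $e^{-2L}\le K^{-2}$. There are at most $K$ choices of $I$, and $\mathrm{Wait}\le K$. The event that some $I$ contains no marked heavy interval thus contributes at most one to (7).

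**Rounds.** Let $t_0$ be the episode just before $D$. Given $t_{i-1}$, let $t_i'$ be the $X$-th point of $T$ after it, and stop if there is none. If $t_i'$ lies in a batch $B_i$ of shuffler $j$, let $t_i$ be the end of $B_i$. Otherwise let $t_i=t_i'$.

No batch of shuffler $j$ crosses either boundary of $(t_{i-1},t_i]$. Outside the event above, each round therefore contains a whole heavy batch, which is a sufficient interval. Intervals that are sufficient for the schedule inside $B_i$ are also sufficient for the full schedule. Consequently,

$$\mathrm{Wait}(T,N)\le Q_0X+\sum_{i\le Q_0}\mathbf 1\{B_i\text{ exists}\}\,\mathrm{Wait}_{B_i}(T\cap B_i,N),$$

where the subscript refers to $\mathrm{Schedule}_{j-1}(B_i)$.

To determine $t_i$, we reveal only the marks of the at most $L$ dyadic intervals containing $t_i'$. Any of these that was revealed in an earlier round is unmarked, since otherwise that round would have extended to $t_i'$. The remaining marks are fresh. Hence $\mathbb P(B_i\text{ exists})\le L/E_j$.

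The inner schedules use independent randomness, and $y_{j-1}=E_jy_j$ by Lemma 3. Therefore

$$\mathbb E\,\mathrm{Wait}(T,N)\le1+9Q_0Ly_j+Q_0L\kappa_{j-1}y_j\le\kappa_jy_j.$$

Apply (7) with $j=M$ in Lemma 2. The failure event of Lemma 1 adds at most $H$ to the expected regret. ∎

### C.5 Proof of Theorem 3

Suppose state $x$ has probability $\rho>0$. For $N\in\mathcal N$, let $\ell$ be the least power of two that is at least $2N/\rho$. The batches of length at most $\ell$ occupy at most $8Q_0N/\rho$ episodes.

Since $N\ge8\iota$, Chernoff bounds give the following with probability $1-\beta$, for all $x$ and $N$. These episodes contain at most $16Q_0N$ arrivals at $x$, and each completed batch of length $\ell$ contains at least $N$. Thus

$$\mathrm{Wait}(T_x,N)\le\min\{16Q_0N,K\}\le16Q_0K^{1-\alpha}N^\alpha.$$

Apply Lemma 2. ∎

## D Proofs of Section 4

We write $\mathbb P_0$ and $\mathbb E_0$ for the null instance.

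### D.1 Separators and Segments

Let $W\subseteq[K]$ be an interval of length $n$, with positions numbered $1,\dots,n$. For each power of two $\ell$, its *separators of length $\ell$* are the intervals of positions

$$(2Li\ell-\ell,\ 2Li\ell],\qquad 1\le i\le n/(2L\ell).$$

Episodes of $W$ that lie in no separator are *active*. At most $L$ lengths occur, and each covers at most $n/(2L)$ episodes. So at least $n/2$ episodes are active. The *pattern* $(W,j)$ presents state $j$ in active episodes and $\bot$ in the others.

We need three more terms.

- A batch *covers* $W$ if it contains $W$. We then say that its shuffler covers $W$.
- A separator $J$ is *bridged* if it lies in a batch that starts before $J$ and does not cover $W$. Such a batch uses a shuffler, and this shuffler differs from all those covering $W$.
- An episode $t\in W$ is a *cut* if it is the last one, or if no non-covering batch contains both $t+1$ and an active episode at or before $t$.

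Cuts are stopping times. They divide $W$ into *segments*, each ending at a cut.

**Lemma 5.** *A segment of length at least $4L\ell$ contains a bridged separator of length $\ell$.*

*Proof.* Without its last episode, the segment has length at least $2L\ell+\ell-1$. It therefore contains a separator $J$ of length $\ell$ whose last episode $t$ is not a cut. Some non-covering batch contains $t+1$ and an active episode at or before $t$. That episode must precede $J$. ∎

### D.2 The Testing Lemma

**Lemma 6.** *Fix an arrival sequence that avoids state $j$ before $W$ and follows the pattern $(W,j)$. Put*

$$p=\frac{\psi_j(n)}{400L},\qquad w=\frac1{\epsilon p}\ge\frac{400Ln}{E_j(n)},\qquad \Phi=\min\Big\{1,\sum_{\text{segments }I}\frac{|I|^2}{w^2}\Big\}.$$

*Let $G$ be an event determined by the transcript before $W$, with $q=\mathbb P_0(G)>0$ and $q\ge10^4LK\delta/\epsilon$. Suppose that either*

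1. *$\mathbb E_0[\Phi\mid G]\le10^{-4}$, or*
2. *$j=0$ and, on $G$, all $M$ shufflers cover $W$.*

*Then there is an action $a$ such that, in instance $(j,a,p)$,*

$$\mathbb P\Big(G\cap\Big\{Reg(K)\ge\frac{R_j(n)}{80\sqrt L}\Big\}\Big)\ge\frac q{25}.$$

*Proof.* Write $\mathbb P_a$ for the law in instance $(j,a,p)$. Stop the transcript at the last episode of $W$, and omit the reports released at the end of that episode. It still determines every policy used in $W$.

Add all policy coins to $Z_0$, and set unused entries of response tables to zero. The only hidden data are then the independent $\mathrm{Bernoulli}(p)$ indicators of which active users would receive the large reward. Privacy holds for every fixed value of the policy coins. The enlarged transcript is therefore $(\epsilon,\delta)$-private with respect to these indicators.

We claim that, for each $a$ and each transcript event $F\subseteq G$,

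$$\mathbb P_a(F)\ge e^{-2}\big(\mathbb P_0(F)-q/5\big). \tag{8}$$

In case 2 without the channel, no report is observed during $W$. Then $\mathbb P_a=\mathbb P_0$ on $G$, and (8) holds. In case 2 with the channel, all segments have length one. Then $\Phi\le n\epsilon^2p^2\le10^{-4}$, which is case 1. It remains to treat case 1.

**Step 1: short stretches reveal little.** Let $\mathbb P^t$ be the law in which only active users from episode $t$ onward can receive the large reward.

Enabling one user replaces a law $P$ by $P'=(1-p)P+pP''$, where $P''$ is $(\epsilon,\delta)$-close to $P$. We have $1-p+pe^\epsilon\le e^{2\epsilon p}$ and $1-p+pe^{-\epsilon}\ge e^{-\epsilon p}$. Hence $P$ and $P'$ are $(2\epsilon p,p\delta)$-close.

Enable $\ell\le w$ users in turn. This shows that the laws of $Z_{t+\ell-1}$ under $\mathbb P_0$ and $\mathbb P^t$ are

$$(2\ell/w,\ 8\delta/\epsilon)\text{-close}. \tag{9}$$

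**Step 2: one segment.** Suppose a segment $I$ starts at $t$. By the definition of a cut, no report observed during $I$ involves an active user before $t$. The other users' data are determined by $Z_0$. The randomizer coins of unreleased batches are independent of $Z_{t-1}$.

The conditional law of this segment's transcript, given $Z_{t-1}$, is therefore the same under $\mathbb P_a$ and $\mathbb P^t$. Call it $\mathsf K_a$. Define $\mathsf K_0$ likewise under $\mathbb P_0$, and set

$$h_t=\int\big(\sqrt{d\mathsf K_0}-\sqrt{d\mathsf K_a}\big)^2.$$

Let $G_t$ be the event that $G$ holds, a segment starts at $t$, and the squared lengths of earlier segments sum to at most $w^2$. This event is determined by $Z_{t-1}$, whose law is the same under $\mathbb P_0$ and $\mathbb P^t$. Thus

$$\mathbb E_0[\mathbf 1_{G_t}h_t]=\int_{G_t}\big(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P^t}\big)^2,$$

where the transcript is stopped at the end of $I$.

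Split $G_t$ according to $|I|$. For a power of two $\ell\le w$, let $F_\ell=G_t\cap\{\ell/2<|I|\le\ell\}$. This event, and the stopped transcript on it, are functions of $Z_{t+\ell-1}$. By (9) and Lemma 4, its contribution is at most

$$4(\ell/w)^2\,\mathbb P_0(F_\ell)+16\delta/\epsilon.$$

The remaining event is $F_*=G_t\cap\{|I|>\ell_*\}$, where $\ell_*>w/2$ is the largest such power. It is determined by $Z_{t+\ell_*-1}$. By (9), its contribution is at most

$$\mathbb P_0(F_*)+\mathbb P^t(F_*)\le9\,\mathbb P_0(F_*)+8\delta/\epsilon.$$

At most $L$ of these events are nonempty. Hence

$$\mathbb E_0[\mathbf 1_{G_t}h_t]\le36\,\mathbb E_0\big[\mathbf 1_{G_t}\min\{1,|I|^2/w^2\}\big]+16L\delta/\epsilon.$$

By the definition of $G_t$, the terms inside the expectation on the right sum over $t$ to at most $2\Phi\mathbf 1_G$. Therefore

$$\mathbb E_0\Big[\sum_t\mathbf 1_{G_t}h_t\ \Big|\ G\Big]\le72\cdot10^{-4}+16\cdot10^{-4}<0.01. \tag{10}$$

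**Step 3: change of measure.** Let $\rho_t$ be the density, with respect to $\mathsf K_0$, of the absolutely continuous part of $\mathsf K_a$. Put $\xi_t=\mathbf 1_{G_t}(\sqrt{\rho_t}-1)$.

Under $\mathbb P_0$, given the preceding segments, $\xi_t$ has mean $-\mathbf 1_{G_t}h_t/2$ and second moment at most $\mathbf 1_{G_t}h_t$. By (10) and orthogonality of martingale differences,

$$\mathbb E_0\Big[\sum\xi_t^2\ \Big|\ G\Big]\le0.01,\qquad \mathbb E_0\Big[\big|\sum\xi_t\big|\ \Big|\ G\Big]\le0.105.$$

By Markov's inequality, the conditions $\sum\xi_t^2\le1/4$, $|\sum\xi_t|\le3/4$ and $\Phi<1$ all hold with conditional probability at least $4/5$. When they hold, $G_t$ occurs at the start of every segment. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, we then have $\prod\rho_t\ge e^{-2}$. The inequality $\mathbb P_a(F)\ge\mathbb E_0[\mathbf 1_F\prod\rho_t]$ now gives (8).

**Step 4: regret.** In an active episode, the regrets of a given policy in instances $(j,1,p)$ and $(j,2,p)$ sum to at least $p^\alpha$. There are at least $n/2$ active episodes.

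For some $a$, the event that the announced policies lose at least $np^\alpha/4$ in instance $(j,a,p)$ thus has $\mathbb P_0(\cdot\mid G)$-probability at least $1/2$. Apply (8) to its intersection with $G$. The claim follows from $0.3e^{-2}>1/25$ and $np^\alpha\ge R_j(n)/\sqrt{400L}$. ∎

### D.3 Proof of Theorem 4

Let $\ell_M=K$. Let $\ell_{j-1}$ be the least power of two that is at least $\ell_j/E_j(\ell_j)^2$. Lemma 3 gives $R_j(\ell_j)\ge R_M(K)$ for all $j$.

**The adversary.** It starts at depth $M$ with window $[K]$. At depth $j$ with window $W$, it plays the pattern $(W,j)$. If $j\ge1$ and a bridged separator $J$ of length $\ell_{j-1}$ is about to start, it moves permanently to depth $j-1$ with window $J$. After its current window ends, it plays $\bot$. Let $\mathsf A_j$ be the version that never moves below depth $j$.

A *route* to depth $j$ is a possible sequence of windows $\omega=(W_M,\dots,W_j)$. There are at most $K/\ell_j\le K$ such routes. Let $G_\omega$ be the event that $\omega$ is followed. These events are disjoint, and each is determined before its window $W_j$ starts.

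On $G_\omega$, at least $M-j$ shufflers cover $W_j$. Also, on this event $\mathsf A_j$ agrees with a fixed arrival sequence $x^\omega$. Probabilities of subevents of $G_\omega$ can therefore be computed under $x^\omega$.

**Choosing a depth.** Call $\omega$ *quiet* if $j=0$, or if

$$\mathbb P_0\big(W_j\text{ has a bridged separator of length }\ell_{j-1}\mid G_\omega\big)\le\tfrac12 10^{-4}.$$

Let $q_j$ be the null probability of reaching depth $j$. Take the largest $j$ at which quiet routes have total probability at least $q_j/2$. For each $i>j$ we have $q_{i-1}\ge\frac14 10^{-4}q_i\ge c_0q_i$. The quiet routes to depth $j$ thus have total probability at least $c_0^M/2$.

Discard routes of probability below $c_0^M/(4K)$. The remaining quiet routes have total probability at least $c_0^M/4$. By (3), each meets the requirement on $q$ in Lemma 6.

**Applying the testing lemma.** If $j=0$, case 2 applies. Otherwise put $E=E_j(\ell_j)$. When no separator of length $\ell_{j-1}$ is bridged, Lemma 5 shows that every segment is shorter than $4L\ell_{j-1}\le8L\ell_j/E^2$. Then

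$$\Phi\le\frac{8L\ell_j^2/E^2}{(400L\ell_j/E)^2}\le\tfrac12 10^{-4}.$$

Together with quietness, this gives case 1.

All remaining routes have the same $j$ and $p$. One action $a$ serves routes carrying at least half of their total probability. Under $\mathsf A_j$ and instance $(j,a,p)$, the regret is therefore at least $R_M(K)/(80\sqrt L)$ with probability at least $c_0^M/200$. This proves the first statement.

For the second statement, use the fixed sequence $x^\omega$ of one remaining route. Lemma 6 gives probability at least $c_0^M/(100K)$. ∎

### D.4 Proof of Theorem 5

Let $\mathcal R$ be the supremum of the agent's expected regret over our instances and all fixed arrival sequences. Considering the first episode with $p=1$ gives $\mathcal R\ge1/2$. Put $C_j=2000\sqrt L\cdot10^{4j}$.

**Claim.** Let $W$ have length $n$. Fix arrivals before $W$ that avoid states $0,\dots,j$. Let $G$ be the event that at least $M-j$ shufflers cover $W$, and let $q=\mathbb P_0(G)$. Then

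$$qR_j(n)\le C_j\mathcal R. \tag{11}$$

Taking $j=M$ and $W=[K]$ gives $q=1$. This proves the theorem, because $1/C_M>c_0^{M+1}/\sqrt L$.

We prove the claim by induction on $j$. If $q<1/K$, then $qR_j(n)\le1\le2\mathcal R$. Otherwise, (3) gives the requirement on $q$ in Lemma 6. The event $G$ depends only on announcements up to the first episode of $W$, so it is determined by the transcript before $W$.

Continue the arrivals with the pattern $(W,j)$. Whenever Lemma 6 applies, it yields $qR_j(n)\le2000\sqrt L\,\mathcal R$. Case 2 therefore settles $j=0$.

Now let $j\ge1$ and $m=n/E_j(n)$. Then $m^2\ge n$ and $w\ge400Lm$.

If $G$ holds and a separator $J$ is bridged, then at least $M-j+1$ shufflers cover $J$. The arrivals before $J$ avoid states $0,\dots,j-1$. The induction hypothesis gives

$$\mathbb P_0(J\text{ is bridged}\mid G)\le\frac{C_{j-1}\mathcal R}{qR_{j-1}(|J|)}. \tag{12}$$

Segments shorter than $4L$ contribute at most $4Ln/w^2\le\frac12 10^{-4}$ to $\Phi$. By Lemma 5, a segment with length in $[4L\ell,8L\ell)$ contains a bridged separator of length $\ell$. Different segments give different separators. Therefore

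$$\Phi\le\tfrac12 10^{-4}+\sum_{J\text{ bridged}}\min\{1,|J|^2/m^2\}.$$

The two monotonicity properties in Lemma 3 give, for every $\ell\ge1$,

$$\frac{\min\{1,\ell^2/m^2\}}{\ell R_{j-1}(\ell)}\le\frac1{mR_{j-1}(m)}=\frac1{nR_j(n)}.$$

The equality is the oblivious identity of Lemma 3. There are at most $L$ separator lengths, and at most $n/(2L\ell)$ separators of length $\ell$. Using (12), we obtain

$$\mathbb E_0[\Phi\mid G]\le\tfrac12 10^{-4}+\frac{C_{j-1}\mathcal R}{2qR_j(n)}.$$

If $qR_j(n)\le10^4C_{j-1}\mathcal R$, then (11) holds. Otherwise the right side is at most $10^{-4}$, and case 1 of Lemma 6 gives (11). ∎

### D.5 Proof of Corollary 1

In the adaptive case, (1) solves to $z_M=(z_0+v)(1+2/v)^M-v$, and likewise for $z'_M$.

Take $M=\lceil\log\log K/\log(1+2/v)\rceil$. Then $z_M\ge\log K$, so $E_M(K)\le e$. Theorem 1 with $\beta=1/(2K)$ gives the required regret under both arrival models.

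Conversely, fix $\eta\in(0,1)$ and suppose $M\le(1-\eta)\log\log K/\log(1+2/v)$. Then $z_M,z_M'\le3(\log K)^{1-\eta}$, so

$$E_M(K)^\alpha\ge\exp\big(\Omega((\log K)^\eta)\big).$$

The quantities $c_0^{-M}$ and $S=M+2$ are polylogarithmic in $K$, and (3) holds for large $K$. Theorem 4 therefore rules out the required regret. For oblivious arrivals, the same argument applies with base $2+2/v$ and Theorem 5. ∎
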